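# The Noisiest Direction Is Least Favorable: Exact Certificates for TWFE Inference without a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case size of a two-way fixed-effects (TWFE) test under heterogeneous effects is governed by the Euclidean norm of an estimable vector. Halkiewicz (2026) bounds that norm from below by a triangle inequality and from above by inverting a Wald statistic, which needs a nonsingular covariance. We solve the underlying extremal problem. Among Gaussian means of a given length, the leading eigenvector of the covariance maximizes both tails of the observed norm: the lower tail at levels below $1/3$ and the upper tail at levels below $1/18$. This holds in every dimension and for every nonzero covariance. Inverting one known distribution therefore gives bounds whose worst-case error equals the nominal level. In the Gaussian limit, the new lower bound strictly exceeds the earlier one whenever that is positive. The new certificate is at least as powerful as the Wald certificate wherever the latter's power exceeds its level, and strictly so unless the covariance is spherical. Both decisions attain the minimax separation rate, with the sharp constant when the squared norm is asymptotically normal. The clustered versions allow singular covariances, unbounded heterogeneity, and a growing number of group-time effects.

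## 1 Introduction

When a policy reaches different places at different dates, the TWFE coefficient averages its effects with weights set by the adoption pattern (de Chaisemartin and D'Haultfœuille, 2020; Goodman-Bacon, 2021). Those weights seldom match the ones a researcher intends. The mismatch harms a reported test when the resulting bias is large compared with the standard error.

Halkiewicz (2026) turns this comparison into a diagnostic. He derives the largest standardized bias $K$ compatible with the design and with the amount of effect heterogeneity. A nominal $5\%$ test has limiting size at most $10\%$ if $K\le0.652$. His main inferential result, Theorem 3, gives one-sided confidence bounds for $K$. An upper bound below the threshold certifies the test, and a lower bound above it withholds certification.

Two weaknesses remain, and that paper identifies both. The upper bound passes through a Mahalanobis norm, so it can be very conservative when some effects are estimated more precisely than others. It is also unavailable when their covariance is singular. The fallback offered there, a full confidence ball, gives up power.

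Both weaknesses come from an unknown direction. The target is the length of a mean vector, but the law of the estimated length also depends on where that vector points. The inequalities behind the existing bounds avoid this nuisance parameter. We find its worst value instead.

There are three main results. First, the direction of greatest sampling variance is least favorable for both decisions, which yields bounds that are exact in the Gaussian limit (Theorem 1). Second, these bounds improve on the existing ones, and no valid procedure has a better worst-case order of resolution (Theorems 2 and 3). Third, their plug-in versions deliver the guarantees of the earlier theorem without full rank, bounded heterogeneity, or fixed dimension (Theorem 4). Appendix A contains the proofs.

### 1.1 Relation to the literature

The target, the threshold, and the three-way verdict are due to Halkiewicz (2026). His certificate builds on equivalence testing (Romano, 2005; Lavergne, 2014), and his pilot uses group-time estimates of the kind developed by Callaway and Sant'Anna (2021). We change only the step from that pilot to confidence bounds.

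Inference on the norm of a mean has its own literature. Blanchard, Carpentier and Gutzeit (2018) obtain separation rates for balls under spherical noise, and Blanchard and Fermanian (2021) treat general covariances. Liu and Gandy (2026) give normal and bootstrap equivalence tests for kernel discrepancies. Chen, Liu and Yao (2026) test a high-dimensional norm against a threshold. Kline, Saggio and Sølvsten (2020) and Kolesár et al. (2026) study quadratic forms in regression coefficients. We add the exact worst-case critical value for an arbitrary spectrum, which to our knowledge is new. The order of resolution in Theorem 3 is familiar from this work. Its sharp constant extends the classical calculation at a zero mean (Ingster and Suslina, 2003), whose random-sign prior we use.

The closest probabilistic result is that of Mathew and Nordström (1997). They order noncentral quadratic forms stochastically when the *Mahalanobis* length of the mean is fixed. At a fixed *Euclidean* length the forms have equal expectations, so distinct laws cannot be stochastically ordered and each tail needs its own argument. Reducing such a comparison to the location of a mode is an idea used for central forms by Bock et al. (1987) and Székely and Bakirov (2003). Our main technical step locates the relevant modes for noncentral forms.

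## 2 Theory and diagnostic

### 2.1 Setup and existing bounds

We adopt the setting of Halkiewicz (2026). A panel has $G$ independent units and $N_1$ treated cells. Let $w$ be the TWFE weights on those cells, $u$ the uniform weights, and $n_w$ the sum of squares of residualized treatment. The TWFE estimator has variance $q_G^2/n_w$.

Fix a linear class $S$ of effect profiles, and let the $d$ columns of $B_S$ be an orthonormal basis of its centered part. Let $\Delta$ stack the group-time effects and let $A$ map them to treated cells. The design exposure and the worst-case standardized bias are
$$
\Gamma_S=\sqrt{N_1}\,\|B_S'(w-u)\|,\qquad K=\|x\|,\quad\text{where}\quad x=\frac{\Gamma_S}{q_G}\sqrt{\frac{n_w}{N_1}}\,B_S'A\Delta .
$$
The diagnostic compares $K$ with a margin $\eta>0$, such as $0.652$.

Estimating $\Delta$ leads in the limit to the experiment
$$
X\sim N(x,C),\qquad x\in\mathbb R^d,\qquad C\ne0\ \text{known}. \tag{1}
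$$
Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $C$, with orthonormal eigenvectors $v_1,\dots,v_d$. Sections 2.2–2.4 concern (1), and Section 2.5 returns to the panel.

Let $\gamma$ be the one-sided error level and $r$ the $1-\gamma$ quantile of $\|X-x\|$. In (1), the three bounds of Halkiewicz (2026) are
$$
K^-_{\rm tri}=(\|X\|-r)_+,\qquad K^+_{\rm ball}=\|X\|+r,\qquad K^+_{\rm Wald}=\sqrt{\lambda_1\,u_\gamma(X'C^{-1}X)} .
$$
Here $u_\gamma(y)=\inf\{\nu\ge0:\mathbb P(\chi^2_d(\nu)\le y)\le\gamma\}$, and the last bound requires $\lambda_d>0$.

### 2.2 The least favorable direction

Write $F_{x,C}(t)=\mathbb P_x(\|X\|^2\le t)$. For a mean of length $k$ along $v_1$, this distribution function is
$$
H(k;t,C)=\mathbb P\Big\{(k+\sqrt{\lambda_1}Z_1)^2+\sum_{j\ge2}\lambda_jZ_j^2\le t\Big\},
$$
with independent standard normal $Z_j$. For $t>0$ it decreases continuously and strictly to zero as $k$ grows. Define
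$$
\boxed{\;
\begin{aligned}
K^+&=\inf\{k\ge0:\ H(k;\|X\|^2,C)\le\gamma\},\\
K^-&=\inf\{k\ge0:\ H(k;\|X\|^2,C)\le1-\gamma\}.
\end{aligned}\;}\tag{2}
$$

**Theorem 1 (Least favorable direction).** *For every $d$, every nonzero positive semidefinite $C$, every $x$ with $\|x\|=K$, and every $t$,*
$$
\begin{aligned}
H(K;t,C)<\tfrac13\ &\Longrightarrow\ F_{x,C}(t)\le H(K;t,C),\\
H(K;t,C)>\tfrac{17}{18}\ &\Longrightarrow\ F_{x,C}(t)\ge H(K;t,C).
\end{aligned}\tag{3}
$$
*Consequently, for every $\eta\ge0$,*
$$
\begin{aligned}
\max_{\|x\|\ge\eta}\mathbb P_x(K^+\le\eta)&=\gamma\qquad\text{if }0<\gamma<1/3,\\
\max_{\|x\|\le\eta}\mathbb P_x(K^->\eta)&=\gamma\qquad\text{if }0<\gamma<1/18.
\end{aligned}\tag{4}
$$
*Both maxima are attained at $x=\eta v_1$. In particular, each bound covers $K$ with probability at least $1-\gamma$.*

From now on, statements about $K^+$ assume $\gamma<1/3$ and statements about $K^-$ assume $\gamma<1/18$. Both ranges contain $\gamma=0.05$.

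Some restriction on the level is needed. Take $C=\operatorname{diag}(1,0)$ and let $K\to\infty$. Then $\|X\|-K$ tends to a standard normal along $v_1$ and to zero along $v_2$, so both comparisons fail at tail levels above $1/2$. We do not claim that $1/3$ and $1/18$ are the largest possible constants.

### 2.3 Comparison with the existing bounds

**Theorem 2 (Dominance).**

*(a) Let $L$ and $U$ be nonnegative, nondecreasing functions of $\|X\|$, possibly depending on $C$. If $\mathbb P_x(\|x\|\le U)\ge1-\gamma$ for all $x$, then $K^+\le U$ almost surely. If $\mathbb P_x(L\le\|x\|)\ge1-\gamma$ for all $x$, then $K^-\ge L$ almost surely. Moreover, $K^+<K^+_{\rm ball}$, and $K^->K^-_{\rm tri}$ whenever $K^-_{\rm tri}>0$.*

*(b) Let $C$ be nonsingular and $\eta>0$. At every $x$ for which $\mathbb P_x(K^+_{\rm Wald}\le\eta)>\gamma$,*
$$
\mathbb P_x(K^+\le\eta)\ \ge\ \mathbb P_x(K^+_{\rm Wald}\le\eta).
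$$
*The inequality is strict unless $C$ is a multiple of the identity, in which case the two bounds coincide.*

Part (a) covers every monotone bound built from the trace-debiased pilot $\|X\|^2-\operatorname{tr}C$. Part (b) makes no claim where the Wald certificate has power at most $\gamma$. At those points it does no better than a valid rule that ignores the data.

The proof of (b) explains the loss. Along $v_1$, the Wald statistic has the law of $\|X\|^2/\lambda_1$ plus independent noise that carries no information about the mean.

### 2.4 Limits on any procedure

Fix $0\le k_0<k_1$. The *certification problem* tests $\|x\|\ge k_1$ against $\|x\|\le k_0$, and our rule rejects when $K^+\le k_1$. The *withholding problem* exchanges the hypotheses, and our rule rejects when $K^->k_0$. The *guaranteed power* of a test is its infimum power over the alternative. Put
$$
\sigma^2=4k_0^2\lambda_1+2\operatorname{tr}C^2,\qquad h=\frac{k_1^2-k_0^2}{\sigma}.
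$$

**Theorem 3 (Minimax resolution).** *The following hold in both problems.*

*(a) For $0<\beta<1$, our rule has guaranteed power at least $1-\beta$ if $h\ge4(\gamma^{-1/2}+\beta^{-1/2})^2$. No level-$\gamma$ test has guaranteed power above $\gamma+\frac12(e^{2h^2+3h}-1)^{1/2}$.*

*(b) Along any sequence with $\lambda_1/\sigma\to0$ and fixed $h>z_{1-\gamma}$, the guaranteed power of our rule converges to $\Phi(h-z_{1-\gamma})$. No sequence of level-$\gamma$ tests has a larger limit superior.*

The condition in (b) holds if $k_0^2/\lambda_1\to\infty$ or if $\operatorname{tr}C^2/\lambda_1^2\to\infty$.

Under homogeneous effects ($x=0$), the smallest squared margin that can be certified with high probability is thus of order $(\operatorname{tr}C^2)^{1/2}$. The Wald rule needs order $\lambda_1\sqrt d$, and the ball needs order $\operatorname{tr}C$. Each can exceed the optimum by a factor of order $\sqrt d$.

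### 2.5 Feasible cluster calibration and audit

Index the target by $G$, so that $K_G=\|x_G\|$. Let $X_G$ be $x_G$ with $\Delta$ replaced by its estimate, and let $\widetilde C$ estimate the covariance of $X_G$. Both involve the unknown $q_G$. With an estimate $\widehat q$ and $\rho=\widehat q/q_G$, their computable versions are $\widehat x=X_G/\rho$ and $\widehat C=\widetilde C/\rho^2$. Let $\widehat K^\pm$ be (2) evaluated at $(\widehat x,\widehat C)$.

**Assumption 1 (Fixed dimension).** The dimension $d$ is fixed, $X_G-x_G\Rightarrow N(0,C)$, and $\widetilde C\to_pC$, where $C\neq0$.

**Assumption 2 (Growing dimension).** We have $X_G-x_G=\sum_{i=1}^G\xi_i$, with independent mean-zero scores. Their covariances $C_i$ sum to $C$, which may vary with $G$, and $\liminf\lambda_1>0$. For a fixed $\kappa$ and all $y$,
$$\mathbb E(y'\xi_i)^4\le\kappa(y'C_iy)^2.$$
The covariance estimate is $\widetilde C=\sum_i(\xi_i-\bar\xi_{g(i)})(\xi_i-\bar\xi_{g(i)})'$, where $\bar\xi_g$ is the mean score among the $n_g$ units of cohort $g$. For some sequence $\ell_G$,
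$$
C_i\preceq\ell_GC,\qquad \min_g n_g\ge\frac1{\ell_G},\qquad \ell_G\frac{(\operatorname{tr}C)^2}{\operatorname{tr}C^2}\to0 .
$$

Long-difference estimators have the form $X_G=\sum_gL_g\bar Y_g$, where $\bar Y_g$ is a cohort's mean outcome path and $L_g$ removes unit effects. If $L_g\mathbb EY_i$ is constant within cohorts, the centered scores are $L_g(Y_i-\bar Y_g)/n_g$. If covariances are also common within cohorts, one may take $\ell_G=1/\min_gn_g$. The last condition then follows from $d=o(\min_gn_g)$. It also allows $d>G$ when the spectrum decays.

**Theorem 4 (Feasible one-sided decisions).** *Suppose that Assumption 1 or Assumption 2 holds and that $\rho\to_p1$. Fix $\eta>0$. The sequence $x_G$ may be unbounded.*

*(a) If $K_G\ge\eta$ for all $G$, then $\limsup\mathbb P(\widehat K^+\le\eta)\le\gamma$. If $K_G\le\eta$ for all $G$, then $\limsup\mathbb P(\widehat K^->\eta)\le\gamma$.*

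*(b) If $K_G(\rho-1)\to_p0$, then*
$$
\liminf\mathbb P(\widehat K^-\le K_G)\ge1-\gamma,\qquad \liminf\mathbb P(K_G\le\widehat K^+)\ge1-\gamma .
$$

*(c) Under Assumption 1 with $x_G\to x$, the probabilities of $\{\widehat K^+\le\eta\}$ and $\{\widehat K^->\eta\}$ converge to their values in (1).*

The setting of Theorem 3 in Halkiewicz (2026) is Assumption 1 with $C$ nonsingular and $K_G$ bounded. There, part (b) gives the same coverage guarantees, and part (c) carries over the exactness and power comparisons above.

> **Four-step audit.**
> 1. Compute $\widehat x$ and $\widehat C$ for a prespecified class $S$.
> 2. Compute the eigenvalues of $\widehat C$.
> 3. Solve the two monotone scalar problems in (2), evaluating $H$ by simulation or by the integral of Imhof (1961).
> 4. Certify if $\widehat K^+\le\eta$ and withhold if $\widehat K^->\eta$. Otherwise report an inconclusive result.

## 3 Examples and practical implications

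### 3.1 Three analytic examples

Take $\gamma=0.05$ and $\eta=0.652$.

*Unequal precision.* Let $x=(0,0.4)'$ and $C=\epsilon^2\operatorname{diag}(4,1)$, with $\epsilon\to0$. Then $K^+\to_p0.4$, whereas $K^+_{\rm Wald}\to_p0.8$. The certification probability tends to one for the new rule and to zero for the Wald rule.

*Many precise directions.* Let $x=0$ and $C=0.15^2\operatorname{diag}(1,1/d,\dots,1/d)$, with $d\to\infty$. The Wald rule compares a central $\chi^2_d$ with a $\chi_d^2$ of fixed noncentrality, so its power falls to $0.05$. In $\|X\|^2$, the last $d-1$ coordinates contribute only a constant in the limit. Our power tends to that of the one-dimensional problem, about $2\Phi(0.652/0.15-1.645)-1=0.99$.

*Unit-specific trends.* Suppose the errors are $b_it$, with independent mean-zero slopes. All scores in a cohort are then collinear, so the rank of $C$ is at most the number of cohorts. For a class of larger dimension, the Wald certificate is unavailable at every sample size. The bounds (2) need only $C\ne0$.

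### 3.2 Interpretation and use

The bounds are calibrated to the worst direction. If the true mean lies in a precisely estimated direction, their error rate can be well below $\gamma$. Theorem 3 is a minimax statement and does not assert efficiency in each direction.

Removing the rank condition does not remove the need to estimate sampling noise. The two state panels in Halkiewicz (2026) contain cohorts of one unit, and Theorem 4 gives no finite-sample guarantee for them. We have not re-estimated those applications. The identifying assumptions of the pilot and the consistency of $\widehat q$ are maintained throughout.

## 4 Conclusion

Certifying TWFE inference requires confidence bounds for the length of a Gaussian mean. At the usual $5\%$ level, one direction is least favorable for both bounds, whatever the covariance. Calibrating at that direction removes the rank requirement, improves on the existing decisions, and attains the minimax resolution. It uses only quantities that the original diagnostic already computes.

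## Appendix A. Proofs

### A.1 Notation and elementary identities

We use four published results.

* **Prékopa (1973).** Marginals of log-concave functions are log-concave.
* **Ehrhard (1983).** If $V$ is a convex function of a Gaussian vector, then $t\mapsto\Phi^{-1}(\mathbb P(V\le t))$ is concave.
* **Birnbaum (1942).** For $z\ge0$, $\ 2(1-\Phi(z))\ge\phi(z)(\sqrt{z^2+4}-z)$.
* **Carbery and Wright (2001).** If $V$ is a nonconstant polynomial of degree at most two in a standard Gaussian vector, then $\sup_t\mathbb P(|V-t|\le\epsilon\sqrt{\operatorname{Var}V})\le c\sqrt\epsilon$, with $c$ universal.

Put $Q=\|X\|^2$ and $a_j=(v_j'x)^2$. Then
$$
\mathbb Ee^{-sQ}=\prod_j(1+2\lambda_js)^{-1/2}\exp\Big(-\frac{a_js}{1+2\lambda_js}\Big). \tag{5}
$$
In particular, $\mathbb EQ=\|x\|^2+\operatorname{tr}C$ and $\operatorname{Var}Q=4x'Cx+2\operatorname{tr}C^2$.

For $\lambda_j>0$, the $j$th exponential factor is the transform of a sum of a Poisson$(a_j/2\lambda_j)$ number of independent $\lambda_j\chi^2_2$ variables. For $\lambda_j=0$ it is the transform of the constant $a_j$. Hence $Q$ increases stochastically in each $a_j$.

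For $\lambda>0$, define
$$
J_\lambda g(t)=\mathbb E\,g(t-\lambda\chi^2_2)=\frac1{2\lambda}\int_0^\infty g(t-y)e^{-y/(2\lambda)}\,dy .
$$
This operator multiplies Laplace transforms by $(1+2\lambda s)^{-1}$. For continuously differentiable $g$ vanishing on $(-\infty,0]$,
$$
g-J_\lambda g=2\lambda J_\lambda g',\qquad J_\lambda g-J_1g=2(1-\lambda)J_\lambda J_1g'. \tag{6}
$$

In Sections A.1–A.4 we rescale so that $\lambda_1=1$. Let $F$ and $f$ be the distribution function and density of $Q$. Let $F_n$ and $f_n$ be those of $Q+\chi^2_{2n}$, with independent summands. Thus $f_n=J_1^nf$, and
$$
F=F_1+2f_1=F_2+2f_1+2f_2. \tag{7}
$$

**Lemma 1 (Log-concavity).** *For $n\ge1$, $f_n$ is log-concave.*

*Proof.* Write $Q(z)=\sum_j(\sqrt{a_j}+\sqrt{\lambda_j}z_j)^2$. Then
$$
f_1(t)=\frac{e^{-t/2}}{2(2\pi)^{d/2}}\int\mathbf 1\{Q(z)\le t\}\,e^{(Q(z)-\|z\|^2)/2}\,dz .
$$
The set $\{(z,t):Q(z)\le t\}$ is convex. The exponent is concave because every $\lambda_j\le1$. Prékopa's theorem gives the claim for $n=1$. For larger $n$, apply this case to $Q+\chi^2_{2n-2}$, which is a form of the same kind. ∎

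### A.2 Locating two modes

In this subsection assume $d\ge10$ and $\lambda_d>0$. By (5), the characteristic function of $Q$ is $O(|s|^{-5})$, uniformly in the $a_j$. The densities $f$ and $f_n$ are therefore twice continuously differentiable on $\mathbb R$, and the differentiations below are justified by Fourier inversion. They are positive on $(0,\infty)$.

**Lemma 2 (Lower tail).** *If $m$ is a mode of $f_1$, then $F(m)\ge1/3$.*

*Proof.* Regard $V=Q+\chi_2^2$ as a form in $d+2$ coordinates, the two new ones having $\lambda_j=1$ and $a_j=0$. Sums in this proof run over all $d+2$ coordinates, at least three of which have $\lambda_j=1$. Let $\mu=\mathbb EV=\sum_j(\lambda_j+a_j)$.

Differentiating the transform of $V$ gives the standard size-bias identity for an infinitely divisible law:
$$
tf_1(t)=\sum_j\big\{\lambda_jJ_{\lambda_j}f_1(t)+a_jJ_{\lambda_j}^2f_1(t)\big\}. \tag{8}
$$
Set
$$
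M=f_1(m),\qquad p_j=\frac{J_{\lambda_j}f_1(m)}M,\qquad \bar p_j=\frac{J^2_{\lambda_j}f_1(m)}M,\qquad p=p_1 .
$$
Since $f_1$ is nondecreasing to the left of $m$ and $\lambda_j\le1$, we have $0<p\le p_j\le1$.

Log-concavity gives $Mf_1(m-y-y')\le f_1(m-y)f_1(m-y')$ for $y,y'\ge0$. Averaging over independent $\lambda_j\chi_2^2$ values of $y$ and $y'$ yields $\bar p_j\le p_j^2$. Therefore
$$
p_j-\bar p_j\ge p(1-p_j)\ge0,\qquad 1-\bar p_j\le(1+1/p)(p_j-\bar p_j). \tag{9}
$$

Differentiate (8) at $m$, and use $f_1'(m)=0$ and (6). This gives
$$
D_1+D_2=2,\qquad\text{where}\quad D_1=\sum_j(1-p_j),\quad D_2=\sum_j\frac{a_j}{\lambda_j}(p_j-\bar p_j).
$$
The three unit eigenvalues give $D_1\ge3(1-p)$, so $D_2\le3p-1$.

Evaluating (8) at $m$ and using (9),
$$
\begin{aligned}
0\le\mu-m&=\sum_j\lambda_j(1-p_j)+\sum_ja_j(1-\bar p_j)\\
&\le D_1+(1+1/p)D_2=2+D_2/p\le5-1/p\le3+p .
\end{aligned}
$$

By Ehrhard's inequality, $\psi=\Phi^{-1}\circ F_1$ is concave. Since $\psi(V)$ is standard normal, Jensen's inequality gives $\psi(\mu)\ge0$. That is, $F_1(\mu)\ge1/2$, an observation due to Kwapień (1994). As $f_1\le M$, (7) yields
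$$
F(m)\ge\tfrac12-(\mu-m)M+2M\ge\tfrac12-(1+p)M. \tag{10}
$$
Also $F_1(m)\ge\int_0^\infty f_1(m-y)e^{-y/2}dy=2pM$, so
$$
F(m)\ge2(1+p)M. \tag{11}
$$
Adding twice (10) to (11) gives $3F(m)\ge1$. ∎

**Lemma 3 (Upper tail).** *If $m$ is a mode of $f_2$, then $1-F(m)\ge1/18$.*

*Proof.* We first show that
$$
1-F(t)\ge f_1(t)-\tfrac12f_2(t)\qquad\text{for all }t. \tag{12}
$$
By (5), $Q$ has the law of a central $\chi_1^2$ plus an independent variable. Conditioning on that variable reduces (12) to the case $Q=\chi_1^2$.

In that case (12) is trivial for $t\le0$. For $t=z^2$ with $z>0$, it reads
$$
2(1-\Phi(z))\ge\phi(z)(z-z^3/6).
$$
This is again trivial for $t\ge6$. For $t<6$, Birnbaum's inequality reduces it to $t+4\ge t(2-t/6)^2$. That holds because
$$
36\{t+4-t(2-t/6)^2\}=\Big(\frac{56}3-t\Big)\Big(t-\frac83\Big)^2+\frac{304-36t}{27}>0 .
$$

At the mode, (6) gives $f_1(m)-f_2(m)=2f_2'(m)=0$. Call the common value $M$. Then (12) gives
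$$1-F(m)\ge M/2.$$
Next, $\psi=\Phi^{-1}\circ F_2$ is concave, $\psi'(m)>0$, and $f_2'=\phi(\psi)(\psi''-\psi\psi'^2)$. Thus $f_2'(m)=0$ forces $\psi(m)\le0$, that is, $F_2(m)\le1/2$. By (7),
$$1-F(m)\ge\tfrac12-4M.$$
Adding eight times the first bound to the second gives $9(1-F(m))\ge1/2$. ∎

### A.3 Proof of Theorem 1

First suppose that $d\ge10$ and $\lambda_d>0$. Fix $t$ and $x$. Move the squared coordinates of the mean along the segment
$$
(1-\theta)(K^2,0,\dots,0)+\theta(a_1,\dots,a_d),\qquad0\le\theta\le1 .
$$
Let $\pi(\theta)$ be the resulting value of $F(t)$, so that $\pi(0)=H(K;t,C)$ and $\pi(1)=F_{x,C}(t)$.

By (5), the derivative of $F$ in the $j$th squared coordinate is $-J_{\lambda_j}f$. Since $\sum_ja_j=K^2$, (6) gives
$$
\pi'(\theta)=\sum_ja_j(J_1f-J_{\lambda_j}f)(t)=-2\sum_ja_j(1-\lambda_j)\,J_{\lambda_j}f_1'(t). \tag{13}
$$
The densities here are those at $\theta$. Let $m_1$ and $m_2$ be modes of the corresponding $f_1$ and $f_2$.

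*Lower tail.* If $\pi(\theta)<1/3$, Lemma 2 gives $t<m_1$. Then $f_1'\ge0$ on $(-\infty,t]$, and (13) gives $\pi'(\theta)\le0$. A path that starts below $1/3$ therefore stays below it and is nonincreasing. This proves the first line of (3).

*Upper tail.* If $\pi(\theta)>17/18$, Lemma 3 gives $t>m_2$. Hence $J_1f_1'(t)=f_2'(t)\le0$.

For $0<\lambda\le1$, the function $\omega(y)=\exp\{y(1/\lambda-1)/2\}$ is nondecreasing. Unimodality of $f_1$ gives $f_1'(y)\{\omega(y)-\omega(m_1)\}\le0$ for all $y$. Therefore
$$
\int_0^tf_1'(y)e^{y/(2\lambda)}dy\le\omega(m_1)\int_0^tf_1'(y)e^{y/2}dy\le0 .
$$
So $J_\lambda f_1'(t)\le0$, and $\pi'(\theta)\ge0$ by (13). A path that starts above $17/18$ is thus nondecreasing. This proves the second line.

*General $C$.* Append coordinates with zero mean until $d\ge10$. Give these coordinates, and those with $\lambda_j=0$, variance $\epsilon\in(0,1)$. As $\epsilon\to0$, both laws in (3) converge weakly to the original ones, which are continuous because $\lambda_1>0$. The strict hypotheses of (3) hold for small $\epsilon$, and the conclusions pass to the limit.

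*Error rates.* Let $t_\gamma(k)$ be the $\gamma$ quantile of $H(k;\cdot,C)$. It is unique and nondecreasing in $k$. By (2),
$$
\{K^+\le\eta\}=\{Q\le t_\gamma(\eta)\},\qquad\{K^->\eta\}=\{Q>t_{1-\gamma}(\eta)\}. \tag{14}
$$
If $\|x\|=K\ge\eta$, then (3) gives $F_{x,C}(t_\gamma(\eta))\le F_{x,C}(t_\gamma(K))\le\gamma$. The other tail is treated in the same way. Equality holds at $\eta v_1$ by definition. ∎

### A.4 Proof of Theorem 2

*Part (a).* View all bounds as functions of $t=\|X\|^2>0$.

Suppose $U(t)<k<K^+(t)$. Then $H(k;t,C)>\gamma$. At $x=kv_1$, the bound $U$ fails on $\{Q\le t\}$, which contradicts its coverage.

Suppose $K^-(t)<k<L(t)$. Then $H(k;t,C)<1-\gamma$. At $x=kv_1$, the bound $L$ fails on $\{Q\ge t\}$, again a contradiction.

For strictness, let $e\sim N(0,C)$. If $k=\|X\|+r$, then
$$H(k;\|X\|^2,C)\le\mathbb P(v_1'e\le-r)\le\gamma/2,$$
so $K^+<k$. If $k=\|X\|-r>0$, then
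$$
H(k;\|X\|^2,C)=\mathbb P(\|kv_1+e\|\le k+r)>\mathbb P(\|e\|\le r)=1-\gamma,
$$
so $K^->k$.

*Part (b).* Let $W=X'C^{-1}X$ and $\theta=(x'C^{-1}x)^{1/2}$. With $\lambda_1=1$, the Wald rule certifies when $W\le w_\gamma$, the $\gamma$ quantile of $\chi_d^2(\eta^2)$. Its power depends only on $\theta$ and exceeds $\gamma$ exactly when $\theta<\eta$. Assume this.

*Step 1: reduction to the leading axis.* By (5), $Q$ is the central form plus a compound Poisson sum of rate $\theta^2/2$, whose jumps are of the form $\lambda_j\chi_2^2$. Replacing each jump by $\chi_2^2$ increases the sum and gives the law at $\theta v_1$. This is a case of the ordering of Mathew and Nordström (1997). Moving from $x$ to $\theta v_1$ can thus only lower our power, and it leaves the Wald power unchanged. So take $x=\theta v_1$.

*Step 2: the Wald statistic adds noise.* On this axis, the ratio of the Laplace transforms of $W$ and $Q$ is
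$$
\prod_j\Big(\frac{1+2\lambda_js}{1+2s}\Big)^{1/2}=\exp\Big\{-\int_0^\infty(1-e^{-sy})\sum_j\frac{e^{-y/2}-e^{-y/(2\lambda_j)}}{2y}\,dy\Big\}.
$$
This is the transform of a compound Poisson variable $R\ge0$ whose law does not depend on $\theta$. Along the axis, the Wald rule therefore has the same power as the randomized test $\varphi(Q)$, where $\varphi(t)=\mathbb P(R\le w_\gamma-t)$.

*Step 3: monotone likelihood ratio.* Let $g_n$ be the density of the central form plus $\chi^2_{2n}$. For $n\ge0$, the relation $g_{n+1}=J_1g_n$ gives
$$g_n/g_{n+1}=1+2(\log g_{n+1})'\quad\text{on }(0,\infty).$$
This ratio is nonincreasing by Lemma 1, so $g_n(t)$ is totally positive of order two in $(n,t)$.

The density $f^\theta$ of $Q$ at $\theta v_1$ is the Poisson$(\theta^2/2)$ mixture of the $g_n$. The Poisson kernel is totally positive of order two, and composition preserves this property (Karlin, 1968). Hence $f^\theta/f^\eta$ is nonincreasing. It is nonconstant, and it is real analytic on $(0,\infty)$, as one sees by writing each density in polar coordinates. It is therefore strictly decreasing.

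*Step 4: comparison.* Let $b$ be the value of this ratio at $t_\gamma(\eta)$. Both tests reject with probability $\gamma$ at $\eta v_1$. Their power difference at $\theta v_1$ is thus
$$
\int_0^\infty\big(\mathbf 1\{t\le t_\gamma(\eta)\}-\varphi(t)\big)\big(f^\theta(t)-bf^\eta(t)\big)\,dt ,
$$
and the integrand is nonnegative.

If $C\ne I$, then $R$ has an atom at zero and unbounded support. So $0<\varphi<1$ on $(0,w_\gamma)$, and the integral is positive. If $C=I$, then $W=Q$ and the bounds coincide. ∎

### A.5 Proof of Theorem 3

*Power of our rules.* By stochastic monotonicity in the $a_j$, it suffices in the withholding problem to consider $\|x\|=k_1$. So in both problems $\|x\|\le k_1$. Since $\lambda_1\le\sigma/\sqrt2$,
$$
\operatorname{Var}Q\le\sigma_1^2:=\sigma^2+4\lambda_1h\sigma\le(1+3h)\sigma^2 .
$$
Chebyshev's inequality gives
$$
t_\gamma(k_1)\ge k_1^2+\operatorname{tr}C-\sigma_1/\sqrt\gamma,\qquad t_{1-\gamma}(k_0)\le k_0^2+\operatorname{tr}C+\sigma_1/\sqrt\gamma .
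$$
A second application, with (14), gives power at least $1-\beta$ whenever $h\sigma\ge\sigma_1(\gamma^{-1/2}+\beta^{-1/2})$. The condition in (a) implies this, since then $1+3h\le4h$.

For (b), the $n$th cumulant of $Q$ is, for $n\ge2$,
$$
2^{n-1}(n-1)!\sum_j(\lambda_j^n+na_j\lambda_j^{n-1})=O(\lambda_1^{n-2}\sigma^2).
$$
Every subsequential limit of $(Q-\mathbb EQ)/\sigma$ is therefore centered normal with variance at most one. The variance is one at $k_0v_1$ and at $k_1v_1$. Hence
$$
\begin{aligned}
t_\gamma(k_1)&=k_1^2+\operatorname{tr}C-z_{1-\gamma}\sigma+o(\sigma),\\
t_{1-\gamma}(k_0)&=k_0^2+\operatorname{tr}C+z_{1-\gamma}\sigma+o(\sigma).
\end{aligned}
$$
Since $h>z_{1-\gamma}$, the guaranteed power is at least $\Phi(h-z_{1-\gamma})-o(1)$.

*Bounds for all tests.* Put $\tau=h/\sigma$ and
$$
b_1=2\tau k_0\sqrt{\lambda_1}+\sqrt{2\tau\lambda_1},\qquad b_j=\sqrt{2\tau\lambda_j}\quad(j\ge2).
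$$
Let $P_0$ be the law of $X$ at $k_0v_1$. Let $P_1$ be the mixture, over independent fair signs, of the laws at
$$
x=(k_0+b_1\sqrt{\lambda_1})v_1+\sum_{j\ge2}\pm b_j\sqrt{\lambda_j}\,v_j .
$$
Each such point has $\|x\|^2\ge k_0^2+\tau\sigma^2=k_1^2$. Under $P_0$, the log likelihood ratio is
$$
\Lambda=b_1Z_1-\tfrac12b_1^2+\sum_{j\ge2}\big\{\log\cosh(b_jZ_j)-\tfrac12b_j^2\big\}.
$$
It satisfies
$$
\mathbb E_0e^{2\Lambda}=e^{b_1^2}\prod_{j\ge2}\cosh(b_j^2)\le\exp\{8\tau^2k_0^2\lambda_1+4\tau\lambda_1+2\tau^2\operatorname{tr}C^2\}\le e^{2h^2+3h}.
$$
The total variation distance between $P_0$ and $P_1$ is at most $\frac12(\mathbb E_0e^{2\Lambda}-1)^{1/2}$. This proves the rest of (a).

If $\lambda_1/\sigma\to0$, then $\max_{j\ge2}b_j\to0$ and $b_1^2+\frac12\sum_{j\ge2}b_j^4\to h^2$. Use the expansion $\log\cosh y=y^2/2-y^4/12+O(y^6)$, valid for all real $y$, and Lyapunov's theorem. They give $\Lambda\Rightarrow N(-h^2/2,h^2)$ under $P_0$. By Le Cam's third lemma, $\Lambda\Rightarrow N(h^2/2,h^2)$ under $P_1$. The Neyman–Pearson lemma then bounds the limiting power by $\Phi(h-z_{1-\gamma})$, whichever law is the null. ∎

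### A.6 Proof of Theorem 4

Write $x=x_G$, $K=K_G$ and $Q_G=\|X_G\|^2$. In this subsection put $\sigma^2=4K^2\lambda_1+2\operatorname{tr}C^2$. Then
$$\lambda_1\le\sigma,\qquad x'Cx\le\sigma^2,\qquad \|Cx\|^2\le\sigma^3.$$
Under Assumption 2, we also have $\ell_G\to0$ and $\sqrt{\ell_G}\operatorname{tr}C=o(\sigma)$. We may take $\kappa\ge3$.

*Step 1: covariance error.* Let $E=\widetilde C-C$. We claim that
$$
|\operatorname{tr}E|+\|E\|_F=o_p(\sigma),\qquad x'Ex=o_p(\sigma^2),\qquad\|Ex\|^2=o_p(\sigma^3),\qquad v_1'Ev_1=o_p(\lambda_1). \tag{15}
$$
Under Assumption 1 this is immediate, because $E\to_p0$ and $\sigma\asymp1+K$.

Under Assumption 2, write $E=E_0-R$, with $E_0=\sum_i\xi_i\xi_i'-C$ and $R=\sum_gn_g\bar\xi_g\bar\xi_g'$. Cauchy–Schwarz gives $\mathbb E\|\xi_i\|^4\le\kappa(\operatorname{tr}C_i)^2$. By independence, for every nonrandom $y$,
$$
\begin{gathered}
\max\{\mathbb E(\operatorname{tr}E_0)^2,\ \mathbb E\|E_0\|_F^2\}\le\kappa\ell_G(\operatorname{tr}C)^2,\\
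\mathbb E(y'E_0y)^2\le\kappa\ell_G(y'Cy)^2,\qquad\mathbb E\|E_0x\|^2\le\kappa\ell_G(\operatorname{tr}C)\,x'Cx .
\end{gathered}
$$
Also $R\succeq0$ and $\mathbb ER\preceq\ell_GC$, while $\|R\|_F\le\operatorname{tr}R$ and $\|Rx\|^2\le(\operatorname{tr}R)\,x'Rx$. Markov's inequality gives (15).

*Step 2: Gaussian approximation.* We show that the law of $(Q_G-K^2-\operatorname{tr}C)/\sigma$ is at vanishing Lévy distance from its counterpart under $N(x,C)$.

Under Assumption 1, pass to a subsequence on which the bounded quantities $x/\sigma$ and $1/\sigma$ converge, and apply the continuous mapping theorem.

Under Assumption 2, write
$$
Q_G-K^2-\operatorname{tr}C=\Big\{2x'\sum_i\xi_i+\sum_{i\ne j}\xi_i'\xi_j\Big\}+\operatorname{tr}E_0 .
$$
The last term is $o_p(\sigma)$, both for the actual scores and for Gaussian scores with the same covariances.

In the braces, replace the scores by Gaussian ones one at a time, following Lindeberg's method. At step $i$ the expression is affine in $\xi_i$, with slope $2(x+S_i)$, where $S_i$ is the sum of the other scores at that step. The first- and second-order Taylor terms of a smooth test function therefore agree in expectation.

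We have $\mathbb E(y'S_i)^4\le\kappa(y'Cy)^2$ for all $y$, and hence $\mathbb E(S_i'C_iS_i)^2\le\kappa(\operatorname{tr}C_iC)^2$. For either version of $\xi_i$, it follows that
$$
\mathbb E|\xi_i'(x+S_i)|^3\le c_\kappa\,\iota_i^{3/2},\qquad\text{where }\ \iota_i=x'C_ix+\operatorname{tr}C_iC .
$$
Here $\iota_i\le\ell_G\sigma^2$ and $\sum_i\iota_i\le\sigma^2$. After scaling by $\sigma$, the total replacement error is $O(\sqrt{\ell_G})$ for each test function with three bounded derivatives. Both sequences of laws are tight, so the claim follows.

*Step 3: replacing $C$ by $\widetilde C$.* Fix a real $s$ and put $z=2\mathrm is/\sigma$. Under $N(x,C)$, the log characteristic function of $(Q-K^2-\operatorname{tr}C)/\sigma$ at $s$ is
$$
-\frac12\sum_j\{\log(1-z\lambda_j)+z\lambda_j\}+\frac{z^2}2x'Cx+\frac{z^3}2(Cx)'(I-zC)^{-1}(Cx).
$$
Replace $C$ by a nonrandom sequence $\widetilde C\succeq0$ satisfying (15) with $o$ in place of $o_p$.

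The derivative of $\log(1-z\lambda)+z\lambda$ has modulus at most $|z|^2\lambda$. By the Hoffman–Wielandt inequality, the sum changes by at most
$$|z|^2(\|C\|_F+\|\widetilde C\|_F)\|E\|_F=o(1).$$
The two resolvents have norm at most one and differ by at most $|z|\|E\|_F$. So the other two terms also change by $o(1)$, as does the scaled centering.

By tightness, the Lévy distance between the two laws vanishes. Passing to almost surely convergent subsequences extends this, in probability, to the random $\widetilde C$.

Let $F_G$ be the distribution function of $Q_G$. Steps 2 and 3 show that for each $\epsilon>0$, with probability tending to one,
$$
F_{x,\widetilde C}(t-\epsilon\sigma)-\epsilon\le F_G(t)\le F_{x,\widetilde C}(t+\epsilon\sigma)+\epsilon\qquad\text{for all }t. \tag{16}
$$

*Step 4: applying Theorem 1.* Put $\widetilde H(t)=H(K;t,\widetilde C)$. By (15), with probability tending to one, $\lambda_1(\widetilde C)\ge\lambda_1/2$ and the law $\widetilde H$ has variance at least $\sigma^2/4$. Work on this event and on (16). The Carbery–Wright inequality gives $\widetilde H(t+\epsilon\sigma)-\widetilde H(t)\le c'\sqrt\epsilon$ for all $t$.

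Fix $\gamma'<1/3$, and take $\epsilon$ so small that $\gamma'+c'\sqrt\epsilon<1/3$. If $\widetilde H(Q_G)\le\gamma'$, then (3), applied to $\widetilde C$, and (16) give
$$
F_G(Q_G)\le\widetilde H(Q_G+\epsilon\sigma)+\epsilon\le\gamma'+c'\sqrt\epsilon+\epsilon .
$$
For any distribution, $\mathbb P(F_G(Q_G)\le y)\le y$. The upper tail is symmetric, using the second line of (3) and $\mathbb P(F_G(Q_G-)\ge1-y)\le y$. Letting $\epsilon\downarrow0$,
$$
\begin{aligned}
\limsup\mathbb P\{\widetilde H(Q_G)\le\gamma'\}&\le\gamma'\qquad(\gamma'<1/3),\\
\limsup\mathbb P\{\widetilde H(Q_G)\ge1-\gamma'\}&\le\gamma'\qquad(\gamma'<1/18).
\end{aligned}\tag{17}
$$

*Step 5: the estimated score scale.* By scaling, $H(k;\|\widehat x\|^2,\widehat C)=H(k\rho;Q_G,\widetilde C)$. The total variation bound for a normal shift gives
$$
|H(k\rho;Q_G,\widetilde C)-H(k;Q_G,\widetilde C)|\le\frac{k|\rho-1|}{\sqrt{\lambda_1(\widetilde C)}}. \tag{18}
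$$

Suppose $K\ge\eta$ and $\widehat K^+\le\eta$. Monotonicity in $k$ and (18) at $k=\eta$ give $\widetilde H(Q_G)\le\gamma+o_p(1)$. Similarly, $K\le\eta$ and $\widehat K^->\eta$ give $\widetilde H(Q_G)\ge1-\gamma-o_p(1)$. Letting $\gamma'\downarrow\gamma$ in (17) proves (a).

The same argument with $k=K$ proves (b).

For (c), $H$ is jointly continuous at every $C\ne0$. Hence $H(\eta\rho;Q_G,\widetilde C)\Rightarrow H(\eta;\|X\|^2,C)$. The limit has a continuous distribution, so both decision probabilities converge. ∎
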